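# The Message Size of Linear Aggregate Trackers for Games on Time-Varying Directed Graphs with Absent Players

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper concerns aggregative games in which the players estimate the sum of their decisions over a directed network. The algorithm of Arefizadeh and Nedić uses $N$ estimates per player. Its authors ask whether this cost can be removed and whether the network can vary in time. We study both questions for linear time-invariant trackers whose coefficients depend only on a player's label and current in- and out-degree. The coefficients and the finite local memory are otherwise unrestricted. Suppose that an unknown set of at most $r\le N-5$ of the $N$ players is absent, and that the estimates must converge uniformly over $B$-connected graph sequences, for every $B$. We prove that the least possible number of vectors per message is exactly $r+2$. Hence, if any set of players may be absent, the $N$-fold replication is optimal in this class up to three vectors. On fixed digraphs, two vectors suffice whoever is absent, although our construction has internal variables that may grow polynomially. Both constructions give convergence to the Nash equilibrium under compactness, strict monotonicity, a Lipschitz condition and diminishing stepsizes.**

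*Index Terms*— **aggregative games; directed communication networks; aggregate tracking; lower bounds**

## I. Introduction

The cost of a player in an aggregative game depends on the other players only through the sum of all decisions. When no central unit announces this sum, the players estimate it by exchanging messages with their neighbors. We call such an estimation scheme a *tracker*.

The method of [2] tracks the aggregate with one vector per message, using doubly stochastic weights. Later work treats directed [3] and switching [4] networks with balanced weights. Arefizadeh and Nedić [1] dispense with balance on a fixed digraph. Building on [5], they run $N$ column stochastic iterations, the $j$th of which is absorbed at player $j$. They propose two extensions that are studied here: allowing time-varying graphs, and avoiding a separate estimate for every player.

Shorter messages are known for related problems. Push-sum [6] computes averages through a division, and computes sums when one node is distinguished. Surplus consensus is linear on fixed digraphs [7], while its extension to arbitrary jointly connected sequences uses a state-dependent switch [8]. On the negative side, anonymous agents that do not know the network size cannot compute a sum [9]. See [10] for computability in anonymous directed networks, and [11] for optimal counting times with leaders. Arguments based on anonymity do not apply to the players of [1], who have distinct labels. The work in [12] bounds the time needed for aggregation with few bits per message. We know of no earlier lower bound on message dimension for labelled players with unlimited time.

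The tracker of [1] has a property that its analysis does not use: it remains correct when some players are absent and the others do not know which. We show that, on time-varying graphs, this property accounts for its cost. For the linear trackers defined in Section II, tolerating $r\le N-5$ absences requires exactly $r+2$ vectors per message. The upper bound combines the weights of [1] with leader-following averaging [13].

The main contribution is the lower bound. It shows that every exact linear tracker with $d\le N-4$ vectors per message depends on a set of at most $d-1$ players, and fails when they are all absent. It assumes no positivity, stochasticity, internal stability or convergence rate, and it also holds for tracking the average. A second construction shows that the bound is false on fixed graphs.

Organization of the paper: Section II describes the game and the class of trackers. Section III gives the two constructions. Section IV proves the lower bound, and Section V lists open questions.

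## II. Formulations and Notations

Let $\mathcal N=\{1,\dots,N\}$ be the set of labels. The game is played by a nonempty *population* $S\subseteq\mathcal N$, which is constant in time and unknown to the players. Player $i\in S$ chooses $x_i\in K_i\subset\mathbb R^n$ to minimize $f_i(x_i,\bar x)$, where $\bar x=\sum_{l\in S}x_l$. As in [1], $F_i(x_i,\bar x)$ denotes the gradient of this cost in the player's own decision, and $\phi(x)=(F_i(x_i,\bar x))_{i\in S}$. The next two assumptions are used only in Theorem 1.

**Assumption 1.** *Each $K_i$ is nonempty, compact and convex. Each cost is continuously differentiable and convex in the player's own decision. The map $\phi$ is strictly monotone on $\prod_{i\in S}K_i$. Each $F_i(x_i,u)$ is continuous on $K_i\times\mathbb R^n$ and Lipschitz in $u$, uniformly in $x_i$.*

The game then has a unique Nash equilibrium $x^*$ [2, Proposition 1]. We impose the Lipschitz condition on all of $\mathbb R^n$ because estimates may leave $\sum_iK_i$.

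**Assumption 2.** *The stepsizes $\alpha_k>0$ are nonincreasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

In round $k$ the players communicate over a digraph on $S$ without self-loops. The neighbor sets of player $i$ are $\mathcal N_i^{in}(k)$ and $\mathcal N_i^{out}(k)$. A graph sequence is *$B$-connected* if the union of any $B$ consecutive graphs is strongly connected.

Trackers act on each of the $n$ coordinates in the same way, so we describe them for scalar decisions.

**Definition 1.** *A linear tracker of width $d$ assigns to each label $i$ a finite-dimensional state $s_i$, initialized by $s_i^0=b_ix_i^0$, and the rules*

$$m_i^k=M_is_i^k\in\mathbb R^d,\qquad y_i^k=c_is_i^k,$$

$$s_i^{k+1}=T_is_i^k+E_i\sum_{j\in\mathcal N_i^{in}(k)}m_j^k+b_i(x_i^{k+1}-x_i^k).\tag{1}$$

*The vector $b_i$ and the functional $c_i$ are fixed. The real matrices $M_i,T_i,E_i$ may depend on the current in-degree and out-degree of player $i$.*

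Here $m_i^k$ is the message and $y_i^k$ is the estimate of $\bar x^k$. The whole design may depend on $N$. With uniform weights, the tracker of [1] is a linear tracker of width $N$. The decisions are updated by

$$x_i^{k+1}=\Pi_{K_i}\big[x_i^k-\alpha_kF_i(x_i^k,y_i^k)\big],\qquad x_i^0\in K_i.\tag{2}$$

Let $\Phi_{il}^k$ be the value of $y_i^k$ when $x_l\equiv1$ and all other decisions are identically zero.

**Definition 2.** *A tracker is exact on $S$ if, for every $B$ and all $i,l\in S$, we have $\Phi_{il}^k\to1$ uniformly over the $B$-connected sequences on $S$. It tolerates $r$ absences if it is exact on every population with $|S|\ge N-r$.*

Exactness is the time-varying counterpart of [1, Lemma 1], without the geometric rate.

## III. Proposed Methods and Their Convergence

Fix $0\le r\le N-2$ and let $\mathcal C=\{1,\dots,r+1\}$. Every player $i$ keeps a variable $v_j^i$ for each $j\in\mathcal C$. A player $l\ne j$ splits $v_j^l$ equally among itself and its out-neighbors, while player $j$ keeps all of $v_j^j$. Writing $w_{j,l}^{i,k}$ for these weights, we set

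$$v_j^{i,k+1}=\sum_{l\in S}w_{j,l}^{i,k}v_j^{l,k}+x_i^{k+1}-x_i^k.\tag{3}$$

A player $j\in\mathcal C$ uses the estimate $y_j^k=v_j^{j,k}$. A player $i\notin\mathcal C$ uses

$$y_i^{k+1}=\frac{y_i^k+\sum_{l\in\mathcal N_i^{in}(k)}y_l^k}{1+|\mathcal N_i^{in}(k)|}+x_i^{k+1}-x_i^k.\tag{4}$$

All variables of player $i$ start at $x_i^0$. A message consists of $r+1$ shares and one estimate, so the width is $r+2$.

**Lemma 1.** *Let $|S|\ge N-r$, $\tau=NB$ and $\eta=N^{-\tau}$. On every $B$-connected sequence, the tracker (3)–(4) satisfies*

$$|\Phi_{il}^k-1|\le2(1-\eta)^{\lfloor k/(2\tau)\rfloor}.$$

*Proof.* The population meets $\mathcal C$. Any $\tau$ consecutive rounds contain a time-respecting path, with waiting allowed, from any player to any other. Under a unit input at $l$, the vector $(v_j^{i,k})_{i\in S}$ is the law of a random walk started at $l$. Its positive transition probabilities are at least $1/N$, and it is absorbed at $j$ if $j\in S$. Hence

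$$0\le1-y_j^k\le(1-\eta)^{\lfloor k/\tau\rfloor},\qquad j\in\mathcal C\cap S.\tag{5}$$

By (4), $y_i^k$ is the expected estimate at the end of a random walk that runs backward in time and stops in $\mathcal C$ or at time $0$. All estimates lie in $[0,1]$. Put $t=\lfloor k/(2\tau)\rfloor$. With probability at least $1-(1-\eta)^t$, the walk stops in $\mathcal C$ within $t\tau$ steps, and thus at a time no earlier than $t\tau$. Now apply (5). □

With $\mathcal C=\mathcal N$, step (4) is not needed and we recover the tracker of [1]. By (5), it is exact on every population.

On fixed graphs, filters of different orders can select one of the players who are present.

**Lemma 2.** *For every $N$ there is a linear tracker of width $2$ such that $\Phi_{il}^k\to1$ geometrically for every population and every fixed strongly connected digraph on it.*

*Proof.* Let $Q$ and $Q'$ be the column stochastic and row stochastic matrices of the graph with uniform weights, including self-weights. Put $L=I-Q$ and $L'=I-Q'$. For $\delta,\varepsilon\in(0,\frac12]$ define

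$$h(z)=\frac{z-1}{z-1+\varepsilon},\qquad g_i(z)=\delta^{i-N}(z-1)h(z)^i,\qquad G=\operatorname{diag}(g_i)_{i\in S}.$$

Player $i$ stores $x_i$ and runs the following filters from zero initial conditions:

$$\sigma_i=x_i-(L\mu)_i,\qquad\mu_i=g_i^{-1}\sigma_i,\qquad y_i=z^{-1}\sigma_i-g_i^{-1}(L'y)_i.$$

Since $g_i^{-1}$ is strictly proper, this has the form (1), with message $\big(\mu_i/(1+|\mathcal N_i^{out}|),\,y_i\big)$. Writing $H_L=G(G+L)^{-1}$, we obtain

$$y=z^{-1}(H_{L'^T})^TH_L\,x.$$

Both $Q$ and $Q'^T$ are irreducible and column stochastic with positive diagonal, and only finitely many such matrices occur. Let $m=\min S$. We choose $\delta,\varepsilon$ so that, for each of these matrices, $H_L$ has no pole in $|z|\ge1$ and $H_L(1)=e_m\mathbf 1^T$. The transfer matrix from $x$ to $y$ is then stable and equals $\mathbf 1\mathbf 1^T$ at $z=1$, which proves the lemma.

By the matrix-tree theorem, $\operatorname{adj}L=\pi\mathbf 1^T$ with $\pi>0$. For small $G$ it follows that

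$$\det(G+L)=\sum_i\pi_ig_i+O\big(\max_i|g_i|^2\big).$$

On $|z|\ge1$ we have $|h|\le2$ and $g_i=g_m(\delta h)^{i-m}$. Choose $\delta$ so that $\sum_{i>m}\pi_i(2\delta)^{i-m}\le\pi_m/4$. Since $|g_i|\le|g_m|\le(2/\delta)^N|z-1|$, there is $\rho>0$, independent of $\varepsilon$, such that

$$|\det(G+L)|\ge\pi_m|g_m|/2\qquad\text{for }|z|\ge1,\ |z-1|\le\rho.$$

So $H_L$ is bounded in this region. As $z\to1$, we have $G/g_m\to e_me_m^T$ and $\det(G+L)/g_m\to\pi_m$. Thus $H_L(1)=e_m\mathbf 1^T$.

In the region $|z|\ge1$, $|z-1|\ge\rho$, put $\Delta=\operatorname{diag}(\delta^{N-i})$. As $\varepsilon\to0$,

$$\frac{(G+L)\Delta}{z-1}\longrightarrow\frac{zI-(I-L\Delta)}{z-1}$$

uniformly. The matrix $I-L\Delta$ is column stochastic and primitive, so the limit has a bounded inverse in this region. Hence $G+L$ is invertible there for small $\varepsilon$. □

The variables $\mu_i$ may grow polynomially. The purpose of Lemma 2 is to show that the lower bound of Section IV needs time-varying graphs.

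**Theorem 1.** *Let Assumptions 1 and 2 hold. Run (2) with the tracker of Lemma 1 or Lemma 2, on a population and a graph sequence covered by that lemma. Then $x^k\to x^*$ and $y_i^k\to\bar x^*$ for all $i\in S$.*

*Proof.* We follow the argument of [1], [2]. The lemmas give $|\Phi_{il}^k-1|\le\theta\beta^k$, with $\beta<1$, for the graph sequence and all its time shifts. Put $x^{-1}=0$. By superposition,

$$e_k:=\max_i\|y_i^k-\bar x^k\|\le\theta\sum_{t=0}^k\beta^{k-t}\sum_l\|x_l^t-x_l^{t-1}\|.$$

By compactness the estimates are bounded, and so are the gradients in (2). Thus $\|x_l^t-x_l^{t-1}\|=O(\alpha_{t-1})$ for $t\ge1$. It follows that $(e_k)$ is square summable, so $e_k\to0$ and $\sum_k\alpha_ke_k<\infty$.

Since $x_i^*=\Pi_{K_i}[x_i^*-\alpha_kF_i(x_i^*,\bar x^*)]$ and projections are nonexpansive, there is a constant $C$ such that

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+C(\alpha_k^2+\alpha_ke_k)-2\alpha_k\big(\phi(x^k)-\phi(x^*)\big)^T(x^k-x^*).$$

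Therefore $\|x^k-x^*\|$ converges and the last terms are summable. Strict monotonicity, compactness and $\sum_k\alpha_k=\infty$ give a subsequence converging to $x^*$. Hence the whole sequence converges to $x^*$. □

## IV. Lower Bound on the Message Size

We define a coordinator by an algebraic property of a player's update rule. We then show that an exact tracker needs a coordinator (Lemma 6), and that short messages can support only a few (Lemma 7).

We use constant decisions and graphs with at most one edge. Let $J_i$, $J_i+A_i$ and $J_i+D_i$ be the values of $T_i$ when player $i$ is isolated, sends and receives, respectively. For $i\ne j$, let $C_{ij}=E_iM_j$, using the matrices for the single edge $j\to i$. Extend these maps by zero to the joint state space $V=\bigoplus_iV_i$, which we complexify. The empty graph acts as $J=\bigoplus_iJ_i$, and the edge $j\to i$ acts as

$$W_{ij}=J+X_{ij},\qquad X_{ij}=A_j+D_i+C_{ij}.\tag{6}$$

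A *system* on $S$, where $|S|\ge3$, is any finite-dimensional complex space $V=\bigoplus_{i\in S}V_i$ with maps $J_i,A_i,D_i:V_i\to V_i$ and $C_{ij}:V_j\to V_i$. We use the following terms.

- The *letters* are $J$ and the $W_{ij}$. A *word* is a product of letters, possibly empty. It is *connected* if its edges form a strongly connected graph on $S$.
- A subspace is *invariant* if every letter preserves it. A *subsystem* is an invariant subspace of the form $\bigoplus_iV_i'$ with $V_i'\subseteq V_i$. A *subquotient* is the quotient of a subsystem by a smaller one.
- The *transpose* $V^T$ is the system of transposed maps on the dual space. Transposition reverses the edges and exchanges the roles of $A_i$ and $D_i$.
- $V_+$ is the smallest invariant subspace containing the ranges of all $X_{ij}$, and $V_0$ is the largest invariant subspace on which they all vanish. Their annihilators are $(V^T)_0$ and $(V^T)_+$, respectively. The *core* is $V_+/(V_+\cap V_0)$.

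For a subsystem $V'$ we have $V'_+\subseteq V_+$ and $V'_0=V'\cap V_0$. For a quotient $V''$, the space $V_+$ maps onto $V''_+$ and $V_0$ maps into $V''_0$. Hence the spectrum of a word on the core of a subquotient is contained in its spectrum on the core of $V$.

**Definition 3.** *Player $i$ is a coordinator of $V$ if $J_i+pA_i+qD_i$ has the eigenvalue $1$ on $V_i$ for all $p,q\in\mathbb C$.*

For example, in (3) the variable $v_j^j$ is unchanged when player $j$ is isolated, sends, or receives zero, so $j$ is a coordinator. A coordinator of a subquotient of $V$ is a coordinator of $V$. The systems $V$ and $V^T$ have the same coordinators.

Now fix a nonempty set of *sources* $l$, with vectors $b_l\in V_l$, and a nonempty set of *observers* $o$, with functionals $c_o$ on $V_o$. The system is *exact* if

$$\lim_{t\to\infty}c_oW'Z^tWb_l=1\tag{7}$$

for all sources and observers, all words $W,W'$ and all connected words $Z$. A tracker that is exact on $S$ satisfies (7). Indeed, the schedules "$W$, then $Z$ repeated $t$ times, then $W'$, then $Z$ forever" are $B$-connected for a single $B$.

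The system is *minimal* if no proper subsystem contains all the $b_l$ and no nonzero subsystem is annihilated by all the $c_o$. As in realization theory, every system has a minimal subquotient with the same numbers $c_oWb_l$. To obtain it, take the subsystem generated by the $b_l$ and divide by its largest subsystem annihilated by the $c_o$. Transposition preserves exactness and minimality, with sources and observers exchanged.

**Lemma 3.** *Let $V$ be a system.*

(a) *Let $H$ be invariant, and let $\mathcal T$ be the set of vectors in $H$ with at most two nonzero components. If no proper subsystem contains $\mathcal T$, then $\sum_{i\ne j}X_{ij}V=\sum_{i\ne j}X_{ij}H$. In particular, $V_+\subseteq H$.*

(b) *If $s\in V_0$ has a zero component, then for every $i$ the space $\operatorname{span}\{J_i^ts_i:t\ge0\}$ is a subsystem on which $A_i$ and $D_i$ vanish.*

*Proof.* (a) Put $H'=\sum X_{ij}H\subseteq H$, and let $s\in\mathcal T$. If $s_i\ne0$, choose $j$ with $s_j=0$. Then $D_is_i=X_{ij}s\in H'$. Consequently, for all $i\ne j$,

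$$(A_j+C_{ij})s_j=X_{ij}s-D_is_i\in H'.$$

These vectors and $Js$ all belong to $\mathcal T$. So the components of the vectors in $\mathcal T$ span a subsystem, which must be $V$. Thus $H'$ contains $D_iV_i$ and $(A_j+C_{ij})V_j$, and hence $X_{ij}V$.

(b) The equation $X_{ij}s=0$ says that $A_js_j=0$ and $D_is_i+C_{ij}s_j=0$. Taking $j$ with $s_j=0$ shows that $D_is_i=0$ for all $i$. Hence $C_{ij}s_j=0$ for all $i\ne j$. The same argument applies to each $J^ts$. □

Let $\mathcal R$ be the invariant subspace generated by the $b_l$. Define the invariant subspaces

$$V_*=\operatorname{span}\{(W-I)s:\ s\in\mathcal R,\ W\text{ a word}\},$$

$$U=\{s:\ c_oWs=0\text{ for all observers }o\text{ and words }W\}.$$

**Lemma 4.** *Let $V$ be exact and minimal.*

(a) *We have $V_+\subseteq V_*$ and $U\subseteq V_0$. Every connected word has spectral radius less than $1$ on $V_*/(V_*\cap U)$, and hence on the core.*

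(b) *A vector in $U$ that has a zero component is zero.*

(c) *There is $v\in(\mathcal R\cap V_0)\setminus V_*$ in the generalized $1$-eigenspace of $J$ such that $c_oWv=1$ for all observers $o$ and words $W$.*

*Proof.* (a) Lemma 3(a) applies to $\mathcal R$. Since $X_{ij}=(W_{ij}-I)-(J-I)$, it gives $V_+\subseteq V_*$. Applied to the annihilator of $U$ in $V^T$, it gives $U\subseteq V_0$. By (7), $c_oWZ^ts\to0$ for $s\in V_*$ and connected $Z$. The functionals $c_oW$ span the dual of $V_*/(V_*\cap U)$, so $Z^t\to0$ on this space.

(b) For such a vector, the subsystems in Lemma 3(b) are annihilated by every $c_o$. They are zero by minimality.

(c) Fix a source $l$ and a connected word $Z$. By (a), there is $s\in V_*$ such that $v'=b_l-s$ satisfies $(Z-I)v'\in U$. Then $c_oWv'=c_oWZ^tv'\to1$, so $c_oWv'=1$ for all $o$ and $W$. Therefore $X_{ij}J^tv'\in U$. This vector has a zero component, so it vanishes by (b). Thus $v'\in V_0$.

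Write the spectral projection of $J$ at $1$ as a polynomial $\pi(J)$ with $\pi(1)=1$, and put $v=\pi(J)v'$. Then $v\in\mathcal R\cap V_0$ and $c_oWv=1$. In particular, $c_oZ^tv\not\to0$, so $v\notin V_*$. □

The next lemma uses Burnside's theorem: a unital algebra of operators on $\mathbb C^m$ with no nontrivial invariant subspace contains all operators. The trace argument in part (a) is classical; see [14] for both.

**Lemma 5.** *Let $Z_1,\dots,Z_\nu$ be complex square matrices such that every product containing all of them has spectral radius less than $1$.*

(a) *If they act irreducibly and none is zero, then the set of all their products is bounded.*

(b) *There are $\gamma_1,\dots,\gamma_\nu\in\mathbb C$ with sum $1$ such that $I-\sum_t\gamma_tZ_t$ is invertible.*

*Proof.* (a) The products span the full matrix algebra $\mathbb A$. Since $\mathbb A$ is simple, $\mathbb AZ_1\mathbb A\cdots Z_\nu\mathbb A=\mathbb A$. So $\mathbb A$ has a basis of products that contain every $Z_t$. For each basis element $Z$ and every product $W$, the number $|\operatorname{tr}(ZW)|$ is at most the matrix size. This bounds $W$.

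(b) The determinant is the product of the determinants on the irreducible composition factors. Each is a polynomial on the hyperplane $\sum_t\gamma_t=1$, so it suffices to treat one factor. If some $Z_t$ vanishes on that factor, put all the weight on it.

Otherwise, by (a), $\sup_W\|Ws\|$ defines a norm in which every $Z_t$ is nonexpansive. Some power of $Z_1\cdots Z_\nu$ has norm less than $1$. It appears in the expansion of a power of $\frac1\nu\sum_tZ_t$, which therefore also has norm less than $1$. So equal weights work. □

**Lemma 6.** *An exact minimal system on at least five players has a coordinator.*

*Proof.* Suppose it has none. Call $v$ a *witness* of a system if $v\in V_0\setminus V_+$ and $v$ lies in the generalized $1$-eigenspace of $J$. Lemma 4 provides a witness. Replace $V$ by a subquotient of least dimension that has a witness $v$. This system still has no coordinator, and connected words have spectral radius less than $1$ on its core.

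*Step 1: $V$ has no nonzero proper subsystem.* Suppose that $V'$ is one. The quotient $V/V'$ has no witness, so the image $\bar v$ of $v$ lies in $(V/V')_+$. Choose $s\in V_+$ with image $\bar v$.

Let $Z$ be a connected word. On $(V/V')_0$ it acts as a power of $J$, so its spectral projection at $1$ fixes $\bar v$. Applying this projection to $s$, we may assume $s\in V_+\cap V_0$, because $Z$ has no eigenvalue $1$ on the core. Applying next the spectral projection of $J$ at $1$, we may also assume that $s$ lies in the generalized $1$-eigenspace of $J$. Then $v-s\in V'\cap V_0$ and $v-s\notin V_+$. So $v-s$ is a witness of $V'$, a contradiction.

*Step 2: a boundedness property.* Every nonzero vector of $V_0$ has all its components nonzero. Otherwise Lemma 3(b) and Step 1 give $V=V_i$ and $A_i=D_i=0$ for some $i$. Since $J$ has the eigenvalue $1$, player $i$ would be a coordinator. The same statement holds for $V^T$. Consequently, any vector can be moved into $V_+$ by changing one prescribed component, and any functional can be made to vanish on $V_0$ by changing one prescribed component.

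Fix distinct players $e,e'$, a vector $s$ with $s_e=0$, and a functional $\xi$ with $\xi_{e'}=0$. Change $s$ at $e'$ to obtain $s'\in V_+$. Change $\xi$ at $e$ to obtain $\xi'$ vanishing on $V_0$. Call a word *admissible* if $e$ never receives and $e'$ never sends in it. Such a word preserves $V_{e'}$ and keeps a zero component at $e$ equal to zero. Hence

$$\xi(Ws)=\xi'(Ws')\qquad\text{for all admissible }W.\tag{8}$$

The right side is a matrix coefficient of $W$ on the core.

No letter vanishes on the core. Indeed, each letter is admissible for some pair $e,e'$ that includes the endpoints of its edge, if it has one. For a third player $a$, the letter maps $v_a$ to $J_av_a$. This is nonzero because $0\ne Jv\in V_0$, so (8) gives a nonzero coefficient.

The core is also irreducible. If an invariant subspace $H\subseteq V_+$ is not contained in $V_0$, then some $X_{ij}H$ is nonzero. So $H$ contains a nonzero vector with at most two nonzero components. Step 1 and Lemma 3(a) then give $H=V_+$.

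Lemma 5(a) now shows that

$$\sup\{|\xi(Ws)|:\ W\text{ admissible}\}<\infty.\tag{9}$$

The same bound holds for convex combinations of admissible words.

*Step 3: a schedule that violates (9).* By (9), every $J_i$ is power bounded, so the eigenvalue $1$ of $J$ is semisimple. Thus every letter fixes $v$. Choose a functional $\psi$ that vanishes on $V_+$ and has $\psi(v)=1$. After composing it with the spectral projection of $J$ at $1$, we have $\psi W=\psi$ for every word $W$.

Choose $j$ with $\psi_j(v_j)\ne0$, and four further players $a,a',e,e'$. Since $j$ is not a coordinator, there are $p,q>0$ with $p+q<1$ such that $R=J_j+pA_j+qD_j$ has no eigenvalue $1$. Put

$$P_1=J+qX_{ja}+pX_{a'j},\qquad P_2=J+qX_{je}+pX_{e'j}.$$

Both are convex combinations of admissible letters. Under $P_1$, player $j$ receives from $a$ and sends to $a'$. Under $P_2$, it receives from $e$ and sends to $e'$. The $(j,j)$ block of $P_2^t$ is $R^t$, so $R$ is power bounded by (9). Hence $\big(\frac{I+R}2\big)^t\to0$.

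Both operators preserve the conditions $s_a=v_a$ and $s_e=0$. On states satisfying these conditions:

- $P_1$ replaces $s_j-v_j$ by $R(s_j-v_j)$ and preserves $\psi_j(s_j)+\psi_{a'}(s_{a'})$.
- $P_2$ replaces $s_j$ by $Rs_j$ and preserves $\psi_{a'}(s_{a'})$.

The conservation statements follow from $\psi P_1=\psi$ and $\psi_iJ_i=\psi_i$.

Fix $\epsilon>0$ and take $t$ large. Start from the state $v_a$, supported at $a$, and apply $\big(\frac{I+P_1}2\big)^t$ and $\big(\frac{I+P_2}2\big)^t$ alternately. After each phase, $s_j$ is within $\epsilon$ of $v_j$ or of $0$, respectively. Each cycle therefore changes $\psi_{a'}(s_{a'})$ by $-\psi_j(v_j)$, up to an error of at most $2\epsilon\|\psi_j\|$. For small $\epsilon$, the quantity $\psi_{a'}(s_{a'})$ is unbounded, contradicting (9). □

We now use the width. Let $Y_i=\sum_{j\ne i}C_{ij}V_j$. Since $C_{ij}=E_iM_j$, the system of a tracker of width $d$ satisfies

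$$\dim Y_i\le d\qquad\text{for all }i.\tag{10}$$

So do its transpose and all their subquotients. Let $V_i^\circ$ be the smallest subspace of $V_i$ that contains $Y_i$ and is preserved by $J_i,A_i,D_i$. Then $V^\circ=\bigoplus_iV_i^\circ$ is a subsystem. If $V$ is minimal with a single source $l$, then

$$V_i^\circ=V_i\qquad\text{for }i\ne l,\tag{11}$$

because $V^\circ+V_l$ is a subsystem containing $b_l$.

**Lemma 7.** *Let $V$ be an exact minimal system on $\mathcal N$ satisfying (10) with $d\le N-2$.*

(a) *The subsystem $V^\circ$ has at most $d+1$ coordinators.*

(b) *Suppose that there is a single source $l$ and a single observer $o\ne l$, and that neither is a coordinator of $V$. Then $V$ has at most $d-1$ coordinators.*

*Proof.* Let $\mathcal L$ be the set of coordinators of $V^\circ$, and put $\bar V=V^\circ/(V^\circ\cap V_*)$. Since $V_+\subseteq V_*$, every $X_{ij}$ vanishes on $\bar V$. Let $\Gamma$ be the space of functionals $\psi$ on $\bar V$ with $\psi J=\psi$, viewed as functionals on $V^\circ$. Its dimension equals that of the space $\bar V^J$ of $J$-fixed vectors in $\bar V$.

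Let $\psi\in\Gamma$. For distinct $i,i',j$ and $s_j\in V_j$,

$$(C_{ij}-C_{i'j})s_j=(X_{ij}-X_{i'j})s_j\in V^\circ\cap V_*.$$

So the functional $\lambda_j=\psi_iC_{ij}$ on $V_j$ does not depend on $i\ne j$. On $V_i^\circ$ we also have

$$\psi_iJ_i=\psi_i,\qquad\psi_iD_i=0,\qquad\psi_iA_i=-\lambda_i.\tag{12}$$

If all $\lambda_j$ vanish, then $\ker\psi_i$ contains $Y_i$ and is preserved by $J_i,A_i,D_i$. In that case $\psi=0$.

Call a player $a$ *good* if the map $\psi\mapsto\psi_a|_{Y_a}$ is injective on $\Gamma$. If $a$ is not good, there is $\psi^{(a)}\in\Gamma$ with $\lambda_j=0$ for all $j\ne a$ and $\lambda_a\ne0$. This has two consequences.

(i) *If $a$ is not good, then every $i\ne a$ belongs to $\mathcal L$.* Indeed, $\psi_i^{(a)}\ne0$. By (12), it is fixed by $J_i$ and annihilated by $A_i$ and $D_i$.

(ii) *Some player is good.* Otherwise fix $i$. For $a,j\ne i$, the functional $\psi_i^{(a)}C_{ij}$ is nonzero exactly when $j=a$. This gives $N-1>d$ independent functionals on $Y_i$, contradicting (10).

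Let $a$ be good. By Lemmas 4(a) and 5(b), there is a combination

$$P=\sum_{j\ne a}(p_jW_{aj}+q_jW_{ja}),\qquad\sum_{j\ne a}(p_j+q_j)=1,$$

such that

$$s\in V_*\ \text{ and }\ (P-I)s\in U\quad\Longrightarrow\quad s\in U.\tag{13}$$

For each $j\in\mathcal L\setminus\{a\}$, choose a nonzero vector in $V_j^\circ$ fixed by $J_j+p_jA_j+q_jD_j$. Let $\mathcal F$ be the span of these vectors. Every $s\in\mathcal F$ has $s_a=0$, so

$$Ps=s+u(s),\qquad u(s)=\sum_{j\ne a}p_jC_{aj}s_j\in Y_a.$$

Every $\psi\in\Gamma$ satisfies $\psi P=\psi$, and hence annihilates $u(s)$. Since $a$ is good, the rank of $u:\mathcal F\to Y_a$ is at most $d-\dim\Gamma$.

The vectors of $\ker u$ are fixed by $P$, which acts as $J$ on $\bar V$. So the quotient map sends $\ker u$ into $\bar V^J$. This map is injective: a vector of $\ker u\cap V_*$ lies in $U$ by (13), and is then zero by Lemma 4(b). Therefore

$$|\mathcal L\setminus\{a\}|=\operatorname{rank}u+\dim\ker u\le(d-\dim\Gamma)+\dim\Gamma=d.\tag{14}$$

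Together with (ii), this proves (a).

For (b), relation (11) shows that $\mathcal L$ is the set of coordinators of $V$. Since $l\notin\mathcal L$, the observer $o$ is good by (i). Take $a=o$. As $o\notin\mathcal L$, it suffices to show that the injection $\ker u\to\bar V^J$ is not onto, which makes the inequality in (14) strict.

Let $v$ be as in Lemma 4(c). Its image in $V/V^\circ=V_l/V_l^\circ$ lies in the generalized $1$-eigenspace of $J_l$, and all $J_l$-iterates of this image are annihilated by $A_l$ and $D_l$. Since $l$ is not a coordinator, the image is zero. Thus $v\in V^\circ$. Since $(J-I)v\in V_*$, the class of $v$ lies in $\bar V^J$.

Suppose that some $s\in\ker u$ has the same class. Then $v-s\in V_*$ and $(P-I)(v-s)=(P-I)v\in U$. By (13), $v-s\in U$. But $c_ov=1$ and $s_o=0$, a contradiction. □

**Theorem 2.** *Suppose that a linear tracker of width $d\le N-4$ is exact on $\mathcal N$. Then there is a set $\mathcal L$ of at most $d-1$ players such that the tracker is not exact on $\mathcal N\setminus\mathcal L$.*

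*Proof.* Let $V$ be the minimal subquotient of the tracker's system on $\mathcal N$, with every player both a source and an observer. By Lemma 7(a), each of $V^\circ$ and $(V^T)^\circ$ has at most $N-3$ coordinators. Choose a player $o$ that is not a coordinator of $V^\circ$, and a player $l\ne o$ that is not a coordinator of $(V^T)^\circ$.

Let $\hat V$ be the minimal subquotient of $V$ for the single source $l$ and the single observer $o$. By (11), $\hat V_o=\hat V_o^\circ$. Since $\hat V^\circ$ is a subquotient of $V^\circ$, player $o$ is not a coordinator of $\hat V$. The transposed argument shows that $l$ is not one either. By Lemma 7(b), the set $\mathcal L$ of coordinators of $\hat V$ has at most $d-1$ elements.

The population $S=\mathcal N\setminus\mathcal L$ contains $l$ and $o$ and has at least five players. Restrict $\hat V$ to the components in $S$. For words on $S$, the numbers $c_oWb_l$ are those of the tracker run on $S$, since the omitted players are isolated. If the tracker were exact on $S$, this restriction would be exact. Its minimal subquotient would have a coordinator by Lemma 6. That player would be a coordinator of $\hat V$ outside $\mathcal L$, which is impossible. □

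**Theorem 3.** *Let $N\ge5$. For $0\le r\le N-5$, the least width of a linear tracker that tolerates $r$ absences is exactly $r+2$. The least width of a linear tracker that is exact on every population lies between $N-3$ and $N$.*

*Proof.* Lemma 1 gives width $r+2$. If $d\le r+1$, then $d\le N-4$, and Theorem 2 shows that the tracker fails on some population with at most $r$ absences. For the second statement, the lower bound is the case $r=N-5$, and the tracker of [1] gives the upper bound by (5). □

**Remark.** *The lower bound extends in three ways.*

1. *It uses only graphs with at most one edge, so a player may follow any rule in rounds where it has several incident edges.*
2. *It holds for tracking the average $\bar x/|S|$, since rescaling the functionals $c_o$ affects neither minimality nor the coordinators.*
3. *It holds when $M_i,T_i,E_i$ also vary periodically with $k$. Placing edges only at multiples of the period, and treating each period as one round, gives a system of the form (6) with the same width.*

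## V. Conclusions and Future Work

For linear time-invariant trackers with coefficients determined by labels and degrees, we have found the message size needed for uniform convergence on time-varying digraphs. Two vectors suffice when everyone is present, and each tolerated absence, up to $N-5$, costs exactly one more. Thus the replication in [1] can be removed if the graph is fixed or if one designated player is certain to participate. If the graph may vary and any set of players may be absent, at most three of its $N$ vectors can be saved within this class.

The lower bound concerns the estimates of the aggregate, and it uses exactness for every $B$. It does not cover equilibrium seeking methods that never estimate the aggregate, nonlinear rules such as electing the smallest label, or aperiodically varying coefficients. It remains open to determine the exact width for $r>N-5$, to treat coefficients that depend on the neighbors' labels, and to decide whether Lemma 2 can hold with bounded internal variables.
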